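# The Sharp Coverage Error of Whitened Conformal Prediction under Covariance Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split conformal prediction ranks the error at a target site among the calibration errors. For spatial data, Sen and Saha (2026) first whiten these errors with a working covariance. If that covariance is wrong, the errors remain correlated. For Gaussian residuals, they show that the error scales still determine coverage up to $O(v^{1/3})$, where $v$ is the mean squared correlation among the calibration errors. We prove that the exact worst-case order of this remainder is $u+v$, where $u\le\sqrt v$ is the mean squared correlation between the target and calibration errors. The upper bound holds for every nonsingular correlation matrix, and a one-cluster design matches it at every nominal level. For an exponential-plus-nugget covariance with wrong parameters and $m$ calibration sites, the remainder falls from $m^{-1/3}$ to $m^{-1}$ under any design. For equal scales we also find a threshold. Worst-case undercoverage has order $v$ at nominal levels of at least $2\Phi(1)-1\approx68.3\%$, and order $\sqrt v$ at every lower level.

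## 1 Introduction

Conformal intervals have their nominal coverage when the calibration and target errors are exchangeable. Spatial errors have this property under random sampling of locations (Mao et al., 2024), but usually lose it under a fixed design. Sen and Saha (2026) recover it by sequential whitening, provided the working covariance is correct and the residual law is elliptical.

In this article, we ask how much the correlation left by imperfect whitening can affect coverage. Theorem 4 of Sen and Saha approximates Gaussian coverage by a function of the error scales, and is the basis of their diagnostic. Its remainder is $O(v^{1/3})$. This is $O(m^{-1/3})$ even for independent errors of equal scale, where the true error is $O(m^{-1})$.

Other results on dependent data leave this gap open. For stationary mixing series, Oliveira et al. (2024) obtain a square-root rate. Barber and Pananjady (2026) improve it to a rate linear in the mixing time divided by $m$, using stationarity to exchange blocks. For stationary long-memory Gaussian series, Zhai et al. (2026) prove a bound of order $\sqrt v$. Ramos et al. (2026) and Noonan (2026) study the law of coverage under independent clusters. For general Gaussian correlation, Delattre and Roquain (2016) and Hou (2019) control fluctuations of the empirical distribution. But the conformal threshold can fluctuate by $\sqrt v$, so a smaller coverage error has to come from cancellation in its mean.

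We prove that this cancellation occurs without stationarity, mixing or any ordering of the sites. We make three contributions.

1. *Upper bound.* The remainder is $O(u+v)$, with no logarithmic factor. The main tool is a bound on the bias of a sample quantile of a correlated Gaussian vector.
2. *Lower bound.* Both terms are necessary at every nominal level. In terms of $v$ alone, the exponent $1/3$ improves to $1/2$ and no further.
3. *Direction of the error.* For equal scales, the term $u$ disappears from the undercoverage bound exactly when the nominal level is at least $2\Phi(1)-1$.

Section 2 defines the problem, Section 3 states the results, and Section 4 discusses their scope. The Supplementary Material contains the proofs.

## 2 Problem definition

### 2.1 The whitened interval

Let $\Sigma$ and $\Sigma^{\rm w}=LL^\top$ be the true and working covariances of the fitting, calibration and target residuals, in that order, with $L$ lower triangular. Multiply the residual vector by $L^{-1}$ and call its last $m+1$ coordinates $e_1,\dots,e_m,e_0$. Fix $\alpha\in(0,1)$ and put $j_\alpha=\lceil(1-\alpha)(m+1)\rceil$. The whitened interval has coverage
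$$p=\mathbb P\{|e_0|\le|e|_{(j_\alpha)}\},$$
where $|e|_{(j)}$ is the $j$th smallest of $|e_1|,\dots,|e_m|,+\infty$. As in Sen and Saha, the locations, fitted mean and working covariance are fixed. After a common rescaling, their distributional and scale conditions take the following form.

**Assumption 1.** The vector $(e_0,\dots,e_m)$ is centred Gaussian with positive-definite covariance. Its standard deviations satisfy $\kappa_0\ge1$ and $1\le\kappa_i\le K$ for $i=1,\dots,m$.

Every positive-definite $\Omega$ can be the covariance of the transformed errors: take $\Sigma=L\operatorname{diag}(I,\Omega)L^\top$. Our results use only Assumption 1, so they also apply to unwhitened Gaussian errors.

### 2.2 Scales and correlations

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $G=2\Phi-1$, $\xi=G^{-1}(1-\alpha)$ and
$$\overline F_m(t)=\frac1m\sum_{i=1}^mG(t/\kappa_i),\qquad q^\star=\overline F_m^{-1}(1-\alpha),\qquad\kappa_{\rm rel}=\frac{\xi\kappa_0}{q^\star}.$$
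With $\rho_i=\operatorname{Corr}(e_0,e_i)$, define
$$u=\frac1m\sum_{i=1}^m\rho_i^2,\qquad v=\frac1{m^2}\sum_{i,j=1}^m\operatorname{Corr}(e_i,e_j)^2.$$
Then $v\ge1/m$, and Section S5 shows that $u\le\sqrt v$. Sen and Saha prove that $p=G(\xi/\kappa_{\rm rel})+O(v^{1/3})$.

## 3 Theoretical guarantees

### 3.1 Coverage under covariance misspecification

**Theorem 1 (Coverage expansion).** *Suppose Assumption 1 holds. Let $w$ be the fraction of calibration indices with $|\rho_i|>1/(2K)$, and put*
$$\Delta_i=\mathbb P(|e_i|\le q^\star)-\mathbb P(|e_i|\le q^\star\mid e_0=q^\star),\qquad\chi=\frac{G'(q^\star/\kappa_0)}{\kappa_0\overline F_m'(q^\star)}.$$
*For a constant $C$ depending only on $\alpha$ and $K$,*
$$\Big|p-G(\xi/\kappa_{\rm rel})-\frac\chi m\sum_{i=1}^m\Delta_i\Big|\le C(v+w)\tag{1}$$
*and*
$$|p-G(\xi/\kappa_{\rm rel})|\le C(u+v)\le2C\sqrt v.\tag{2}$$

The proof is in Section S5. We note two consequences.

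*Wrong covariance parameters.* Suppose $c_1\Sigma^{\rm w}\preceq\Sigma\preceq c_2\Sigma^{\rm w}$ with $c_1>0$. The covariance $\Omega$ of the transformed errors has eigenvalues in $[c_1,c_2]$. The squared correlations in row $i$ therefore sum to at most $(\Omega^2)_{ii}/(c_1\Omega_{ii})\le c_2/c_1$, and the remainder in (2) is $O(1/m)$. Any two exponential covariances have spectral densities with bounded ratio. If both have positive nuggets, this conclusion thus holds uniformly over designs and orderings.

*Long memory.* Suppose the errors are the Gaussian linear process of Zhai et al. (2026), with coefficients of order $j^{-\beta}$, $1/2<\beta<1$. Their coverage bound is $O(r_m)$, where $r_m$ is $m^{1-2\beta}$, $(\log m/m)^{1/2}$ or $m^{-1/2}$ according as $\beta$ is below, equal to or above $3/4$. Summing the squared autocorrelations gives $u+v=O(r_m^2)$ for every future target. Hence (2) squares their rate.

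### 3.2 A matching lower bound

Now let all scales equal one. Then $G(\xi/\kappa_{\rm rel})=1-\alpha$, $\chi=1$ and $\Delta_i=\Delta(\rho_i)$, where
$$\Delta(\rho)=2\Phi(\xi)-\Phi\Big(\xi\sqrt{\tfrac{1+\rho}{1-\rho}}\Big)-\Phi\Big(\xi\sqrt{\tfrac{1-\rho}{1+\rho}}\Big).$$
Below, constants, including those implicit in $\asymp$, depend only on $\alpha$. Suprema are over positive-definite correlation matrices.

**Theorem 2 (Sharpness).** *There are $c,C>0$ such that, whenever $C/m\le\bar v\le c$ and $0\le\bar u\le\sqrt{\bar v}$,*
$$\sup_{u\le\bar u,\ v\le\bar v}|p-(1-\alpha)|\asymp\bar u+\bar v.$$

The lower bound uses one cluster. Let $d=am\le m/2$ of the $m+1$ errors have common correlation $\varrho\in(0,1/2]$, and let all other pairs be independent. According as the target is inside or outside the cluster, coverage is
$$\begin{aligned}p_{\rm in}&=1-\alpha+a\Delta(\varrho)+O(a^2+1/m),\\p_{\rm out}&=1-\alpha-a^2\Delta(\varrho)+O(a^3+1/m).\end{aligned}\tag{3}$$
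Section S6 proves (3) and the theorem. Independent errors have the same scales and coverage $1-\alpha+O(1/m)$. So no function of the scales alone predicts coverage with error $o(\sqrt{\bar v})$ over the class $v\le\bar v$.

### 3.3 A threshold at the one-sigma level

**Theorem 3 (Worst-case undercoverage).** *Let all scales equal one. If $1-\alpha\ge G(1)$, then every positive-definite correlation matrix satisfies*
$$p\ge1-\alpha-Cv.\tag{4}$$
*Moreover, for $C/m\le\bar v\le c$,*
$$\sup_{v\le\bar v}(1-\alpha-p)\asymp\begin{cases}\bar v,&1-\alpha\ge G(1),\\\sqrt{\bar v},&1-\alpha<G(1).\end{cases}$$

The threshold arises because $\Delta(\rho)\ge0$ for all $\rho$ exactly when $\xi\ge1$. At such levels, a target error near the boundary of the interval makes correlated calibration errors more likely to exceed that boundary. This widens the interval when it is needed. The proof is in Section S6.

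The signs in (3) agree with the two-cluster simulation of Sen and Saha. There, naive split conformal at nominal level $0.90$ has coverage $0.911$ with nearby calibration and $0.858$ with distant calibration.

### 3.4 The bias of a Gaussian sample quantile

All three theorems rest on the next result. We write $\operatorname{av}_i$ for $n^{-1}\sum_{i=1}^n$, and $\operatorname{av}_{i,j}$ for the double average.

**Proposition 1 (Quantile bias).** *Fix $B\ge2$. Let $g$ be a standard Gaussian vector, and let $X_i=\sigma_i\langle\theta_i,g\rangle$, $i=1,\dots,n$, be almost surely distinct, with $|\theta_i|=1$ and $\sigma_i\in[1/B,B]$. Put $S=\operatorname{av}_i\theta_i\theta_i^\top$. Suppose that*
$$\|S\|_F\le h,\qquad|\operatorname{av}_i\Psi(\sigma_i)\theta_i|\le h\tag{5}$$
*for every $1$-Lipschitz $\Psi:[1/B,B]\to[-1,1]$. Let $k/n\in[1/B,1-1/B]$, and define $q$ by $\operatorname{av}_i\Phi(q/\sigma_i)=k/n$. Then*
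$$|\mathbb EX_{(k)}-q|+\mathbb E(X_{(k)}-q)^2\le C(B)h^2.$$

The linear approximation of Bahadur (1966) is not enough here, since its remainder has order $h^{3/2}$ even under independence (Kiefer, 1967). We compute the mean of a remainder of this kind by Gaussian integration by parts. For each coordinate, we average the quantile over a window of ranks matched to that coordinate's mean squared correlation. We then differentiate only along the eigenvectors of $S$ whose eigenvalues lie below the same scale. Sections S1–S4 give the proof.

## 4 Discussion

The relative-scale formula of Sen and Saha is considerably more accurate than their remainder suggests, and Theorem 2 marks the limit of its accuracy. The results also quantify what whitening gains. Under a correct Gaussian covariance, standardized kriging errors based on the fitting set alone already have unit scales. By (4), their undercoverage at the usual levels is at most of order $v$. Whitening removes this loss, in addition to its separate gain in width.

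The constants are not explicit, and joint Gaussianity is used throughout. We do not address the error from estimating the covariance or the diagnostic. We also leave open whether $w$ can be removed from (1).

---

# Supplementary Material

## S1 Notation and standard tools

Sections S1–S4 work in the setting of Proposition 1. The symbol $\lesssim$ hides constants depending on $B$ and on the order of any moment involved. We have $|q|\lesssim1$ and $|X_{(k)}|\lesssim(\operatorname{av}_iX_i^2)^{1/2}$, so we may assume that $h$ is below a small constant.

Put $F(t)=\operatorname{av}_i\mathbf 1\{X_i\le t\}$, $\overline F=\mathbb EF$, $\rho_{ij}=\langle\theta_i,\theta_j\rangle$ and $u_i=\theta_i^\top S\theta_i=\operatorname{av}_j\rho_{ij}^2$. By (5),
$$u_i\le h,\qquad1/n\le\operatorname{av}_iu_i\le h^2,\qquad\operatorname{av}_{i,j}|\rho_{ij}|\le h.\tag{S1}$$
For vectors $a_l$ with $S'=n^{-1}\sum_la_la_l^\top$ and real numbers $c_l$, the Cauchy–Schwarz inequality gives
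$$\Big|\frac1n\sum_lc_la_l\Big|^2\le\frac{\|S'\|_{\rm op}}n\sum_lc_l^2,\qquad\Big\|\frac1n\sum_lc_la_la_l^\top\Big\|_F^2\le\frac1n\sum_lc_l^2\,a_l^\top S'a_l.\tag{S2}$$

Let $V(g)$ be a locally Lipschitz vector field whose derivative grows at most polynomially, and put $\delta V=\langle g,V\rangle-\operatorname{div}V$. Then $\mathbb E\,\delta V=0$. Meyer's inequality (Nualart, 2006, Proposition 1.5.8) states that for $r>1$, with a constant free of the dimension,
$$\|\delta V\|_r\le C_r\big(|\mathbb EV|+\big\|\,\|\nabla V\|_F\big\|_r\big).\tag{S3}$$

The Stein function $f_z(x)=\Phi(x\wedge z)\{1-\Phi(x\vee z)\}/\phi(x)$ satisfies
$$f_z'(x)-xf_z(x)=\mathbf 1\{x\le z\}-\Phi(z),\qquad|f_z'|\le1$$
(Chen et al., 2011, Lemmas 2.2 and 2.3). We define $f_z'(z)$ by this equation. Direct integration gives $\int f_z\phi=\phi(z)$.

Finally, put $\Lambda(x)=\min(1,x_+)$. We take the derivatives of $x_+$ and $\Lambda$ to be $\mathbf 1\{x>0\}$ and $\mathbf 1\{0<x\le1\}$. The chain rule then holds almost everywhere, because a Lipschitz function has zero gradient almost everywhere on each level set.

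## S2 Concentration given two coordinates

Define
$$R=h+\max_{|l-k|\le65nh}|X_{(l)}-q|,\qquad I_i=\mathbf 1\{|X_i-q|\le R\}.$$
The first lemma is a second-order concentration bound in the spirit of Adamczak and Wolff (2015).

**Lemma S1 (Conditional moments).** *Let $y$ be the projection of $g$ on a subspace of dimension at most two. For all $t$, all $r\ge2$ and every value of $y$,*
$$\mathbb E\big(|F(t)-\overline F(t)|^r\mid y\big)\lesssim h^r(1+|y|)^{2r},\qquad\mathbb E(R^r\mid y)\lesssim h^r(1+|y|)^{4r}.$$

*Proof.* We have $F(t)-\overline F(t)=\delta V$ for $V=-\operatorname{av}_if_{t/\sigma_i}(\langle\theta_i,g\rangle)\theta_i$. By (S2), $\|\nabla V\|_F\le h$, so $V$ is $h$-Lipschitz. By (5), $|\mathbb EV|=|\operatorname{av}_i\phi(t/\sigma_i)\theta_i|\lesssim h$. Hence $|\mathbb E(V\mid y)|\lesssim h(1+|y|)$.

Let $\Pi$ be the projection on the subspace, and let $\delta_\perp$ be the operator $\delta$ on its orthogonal complement. Then
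$$\delta V=\delta_\perp\{(I-\Pi)V\}+\langle y,V\rangle-\operatorname{tr}(\Pi\nabla V).$$
Given $y$, (S3) bounds the $L^r$ norm of the first term by $Ch(1+|y|)$. The second term is $h|y|$-Lipschitz and has mean $O\{h|y|(1+|y|)\}$, so Gaussian concentration bounds it. The third is at most $\sqrt2h$ in absolute value. This proves the first claim.

Let $Ch\le s\le1$ with $C$ large. Since $\overline F'$ is bounded below on $[q-1,q+1]$, the event $R>h+s$ forces $|F-\overline F|\ge cs$ at $q+s$ or at $q-s$. Therefore
$$\mathbb P(R>h+s\mid y)\lesssim(h/s)^{2r}(1+|y|)^{4r}.$$
Integrating this bound handles $R\le1+h$. On the complementary event, use $R\lesssim1+(\operatorname{av}_iX_i^2)^{1/2}$, the Cauchy–Schwarz inequality and the bound at $s=1$. ∎

**Lemma S2 (Points near the quantile).** *For $r\ge0$ and any fixed vector $\eta$ with $|\eta|\le1$,*
$$\mathbb E\{R^rI_i(1+|\langle\eta,g\rangle|)\}\lesssim h^{r+1},\qquad\mathbb E(R^rI_iI_j)\lesssim h^{r+1}(h+\rho_{ij}^2).$$

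*Proof.* We have $I_i\le4R^2(h+|X_i-q|)^{-2}$ and $\int(h+|x|)^{-2}dx=2/h$. Apply Lemma S1 on the span of $\theta_i$ and $\eta$, and integrate over $y$. The Gaussian density absorbs the polynomial in $|y|$, giving the first bound.

If $|\rho_{ij}|\le1/2$, the covariance of $(X_i,X_j)$ is uniformly nondegenerate. The same argument on the span of $\theta_i$ and $\theta_j$ gives $\mathbb E(R^rI_iI_j)\lesssim h^{r+2}$. If $|\rho_{ij}|>1/2$, drop $I_j$ and use the first bound. ∎

## S3 Spacings and ranks

We next show that a prescribed rank is unlikely to fall in a large gap of the sample.

**Lemma S3 (Spacings).** *Fix $B_1\ge1$. Consider at most $n$ variables $X_l'=\mu_l+\langle a_l,g\rangle$ with $|\mu_l|,|a_l|\le B_1$. Suppose at least $n/2$ of them have $|a_l|\ge1/B_1$, and that $S'=n^{-1}\sum_la_la_l^\top$ satisfies $\|S'\|_F\le B_1h$. Put $N(t)=\#\{l:X_l'\le t\}$. For $k_1\le k_2$, the length $\ell$ of the interval $\{t\in[-B_1,B_1]:k_1\le N(t)\le k_2\}$ satisfies*
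$$\|\ell\|_2\le C(B_1)\{h^2+(k_2-k_1)/n\}.$$

*Proof.* Constants in this proof depend on $B_1$.

*Step 1: condition on the large eigenvalues.* Let $P$ project on the eigenspaces of $S'$ with eigenvalues at most $32B_1^4h^2$, and put $b_l=Pa_l$. Then
$$\operatorname{tr}\{S'(I-P)\}\le\frac{\|S'\|_F^2}{32B_1^4h^2}\le\frac1{32B_1^2}.$$
So at most $n/8$ indices have $|a_l-b_l|>1/(2B_1)$.

The variable $(n^{-1}\sum_l\langle a_l-b_l,g\rangle^2)^{1/2}$ has mean at most one and is $\sqrt{B_1h}$-Lipschitz. It exceeds two with probability at most $e^{-1/(2B_1h)}\lesssim h^4$. That event is negligible because $\ell\le2B_1$. Outside it, at most $n/9$ indices have $|\langle a_l-b_l,g\rangle|>6$.

Fix such a value of $(I-P)g$, and work with the standard Gaussian vector $Pg$. There is a set $\mathcal L$ of at least $n/4$ indices for which $X_l'$ has a normal density $\varphi_l$ with bounded mean and standard deviation $|b_l|\in[1/(2B_1),B_1]$. Moreover, $\|n^{-1}\sum_lb_lb_l^\top\|_{\rm op}\lesssim h^2$.

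*Step 2: compare local densities at consecutive scales.* Let $T$ be $\inf\{t:N(t)\ge k_1\}$ truncated to $[-B_1,B_1]$. It is $B_1$-Lipschitz. Put $J_2=1$, and for $H=1,\frac12,\frac14,\dots$ put
$$J_H=\frac1{|\mathcal L|}\sum_{l\in\mathcal L}\frac{\mathbf 1\{T<X_l'\le T+H\}}{H\varphi_l(X_l')}.$$
Define $\psi_l$ by
$$\varphi_l(x)\psi_l(x,t)=\begin{cases}\Lambda\big(\frac{x-t}H\big)-\Lambda\big(\frac{x-t}{2H}\big),&H<1,\\[2pt]\Lambda(x-t)-\int_{-\infty}^x\varphi_l,&H=1,\end{cases}$$
and set
$$V=\frac1{|\mathcal L|}\sum_{l\in\mathcal L}\psi_l(X_l',T)\frac{b_l}{|b_l|^2},\qquad W=\frac1{|\mathcal L|}\sum_{l\in\mathcal L}\partial_t\psi_l(X_l',T)\frac{b_l}{|b_l|^2}.$$
Since $(\varphi_l'/\varphi_l)(X_l')=-\langle b_l,g\rangle/|b_l|^2$, differentiation gives
$$J_H-J_{2H}=-\delta V-\langle W,\nabla T\rangle.$$

For $H<1$ and $|t|\le B_1$, each of $|\psi_l|$, $|\partial_x\psi_l|$ and $|\partial_t\psi_l|$ is at most $CH^{-1}\mathbf 1\{t<x\le t+2H\}$. For $H=1$ they are bounded, by the Mills ratio inequality. In both cases, (S2) gives
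$$|V|+|W|+\|\nabla V\|_F\lesssim h\sqrt{J_{2H}/H}.$$
By (S3), $\|J_H-J_{2H}\|_6\lesssim hH^{-1/2}\|J_{2H}\|_6^{1/2}$. Induction from $J_2=1$, summing a geometric series, shows that
$$\|J_H\|_6\le2,\qquad\|J_H-1\|_6\lesssim hH^{-1/2}\qquad\text{for }H\ge Ch^2.$$

*Step 3: bound the length.* Put $H_0=C\{h^2+(k_2-k_1)/n\}$ with $C$ large. The claim is trivial if $H_0>1$. If $\ell>H$, at most $k_2-k_1$ points lie in $(T,T+H]$. For dyadic $H\in[H_0,1]$ this forces $J_H\le1/2$, so $\mathbb P(\ell>H)\lesssim h^6H^{-3}$. Summing over these $H$ gives $\mathbb E\ell^2\lesssim H_0^2+h^6/H_0\lesssim H_0^2$. ∎

**Lemma S4 (Rank windows).** *Let $d$ be an integer with $nh^2\le d\le65nh$, and let $\mathcal R_j$ be the event $|nF(X_j)-k|\le d$. Then:*

(a) $\mathbb P(\mathcal R_j)\lesssim d/n+u_j$;

(b) *if $|\rho_{ij}|\le1/2$, then* $\mathbb P(\mathcal R_j,\ |X_i-q|\le h+|X_j-q|)\lesssim h(d/n+u_i+u_j)$;

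(c) $\mathbb E\big[(X_{(k+d)}-X_{(k-d)})\mathbf 1\{q<X_i\le q+h\}\big]\lesssim hd/n$.

*Proof.* We begin with (b). On $\mathcal R_j$ we have $h+|X_j-q|\le R$, and $\mathbb P(R>1)\lesssim h^3$ by Lemma S1. We may therefore restrict $X_i$ and $X_j$ to $[q-1,q+1]$.

Let $\Pi$ project on the span of $\theta_i$ and $\theta_j$. Regression gives
$$X_l=\sigma_l\langle(I-\Pi)\theta_l,g\rangle+c_lX_i+c_l'X_j,$$
where $|c_l|+|c_l'|\lesssim|\Pi\theta_l|$ and $|\Pi\theta_l|^2\le2(\rho_{il}^2+\rho_{jl}^2)$. Discard the indices with $|\Pi\theta_l|>1/2$ or $|c_l'|>1/2$. Their number $b$ satisfies $b\lesssim n(u_i+u_j)\lesssim nh$.

For fixed $x\in[q-1,q+1]$ and each retained $l$, put
$$X_l'=\frac{\sigma_l\langle(I-\Pi)\theta_l,g\rangle+c_lx}{1-c_l'},\qquad N_x(t)=\#\{l:X_l'\le t\}.$$
These variables are independent of $(X_i,X_j)$. When $(X_i,X_j)=(x,t)$,
$$N_x(t)\le nF(t)\le N_x(t)+b.\tag{S4}$$
Thus $\mathcal R_j$ requires $t$ to lie in
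$$\mathcal T_x=\{t\in[q-1,q+1]:k-d-b\le N_x(t)\le k+d\}.$$
Lemma S3 applies, because here $S'\preceq C(I-\Pi)S(I-\Pi)$. The length of $\mathcal T_x$ therefore has $L^2$ norm $O\{(d+b)/n\}$.

Suppose $\mathcal T_x$ contains a point at distance at least $s$ from $q$, where $Ch\le s\le1$. By monotonicity, either $N_x(q+s)\le k+d$ or $N_x(q-s)\ge k-d-b$. By (S4), this forces $|F(t)-\overline F(t)|\ge cs$ under the conditioning $(X_i,X_j)=(x,t)$, for $t=q+s$ or $t=q-s$. Lemma S1 bounds its probability by $C(h/s)^4$.

Hence $\mathcal T_x$ contains some $t$ with $|x-q|\le h+|t-q|$ with probability $O\{h^4(h+|x-q|)^{-4}\}$. The density of $(X_i,X_j)$ is bounded. By the Cauchy–Schwarz inequality, the probability in (b) is at most a constant times
$$h^3+\frac{d+b}n\int\frac{h^2\,dx}{(h+|x-q|)^2}\lesssim h\,\frac{d+b}n.$$

For (a), regress on $X_j$ alone. Then $b\lesssim nu_j$, and the bound on the length of the corresponding set $\mathcal T$ suffices.

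For (c), condition on $X_i=x\in(q,q+h]$. All but $4nu_i$ indices have $|\rho_{il}|\le1/2$, so Lemma S3 applies to the conditional variables. It bounds the contribution of $R\le1$ to the conditional mean spacing by $Cd/n$. On $R>1$ the spacing is at most $2R^2$, whose conditional mean is $O(h^2)$. Finally, $\mathbb P(q<X_i\le q+h)\lesssim h$. ∎

## S4 Proof of the quantile bias bound

*Proof of Proposition 1.* Put $T=X_{(k)}$. Lemma S1 gives $\mathbb E(T-q)^2\lesssim h^2$, so it remains to bound the mean.

*Step 1: an exact decomposition.* Define
$$\widehat s=\frac{F(q+h)-F(q)}h,\qquad s_0=\mathbb E\widehat s,\qquad Y=\widehat s-s_0,\qquad Z=F(q)-\frac kn,$$
and let $U=F(T)-F(q)-(T-q)\widehat s$. Here $s_0$ is bounded above and away from zero, and $\mathbb EZ=0$. Since $F(T)=k/n$, we have $s_0(T-q)=-Z-U-(T-q)Y$. Substituting this identity into itself gives
$$s_0^2(T-q)=-s_0(Z+U)+ZY+UY+(T-q)Y^2.\tag{S5}$$
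We will show that
$$\mathbb EU^2\lesssim h^3,\qquad|\mathbb EU|\lesssim h^2,\qquad\mathbb E(RY^2)\lesssim h^2,\qquad|\mathbb E(ZY)|\lesssim h^2.$$
Since $R\ge h+|T-q|$, the third bound controls the last term of (S5) and gives $\mathbb EY^2\lesssim h$. Then $|\mathbb E(UY)|\lesssim h^2$, and the proposition follows.

*Step 2: the second moment of $U$.* Put
$$A(x,t)=(x-q)_+-(x-t)_+-(t-q)\Lambda\Big(\frac{x-q}h\Big).$$
Its derivative in $x$ is
$$D(x,t)=\mathbf 1\{x\le t\}-\mathbf 1\{x\le q\}-\frac{t-q}h\mathbf 1\{q<x\le q+h\},$$
so $U=\operatorname{av}_iD(X_i,T)$. The functions $A$, $D$ and $\partial_tA$ vanish unless $|x-q|\le h+|t-q|$. They satisfy
$$|A|\le2|t-q|,\qquad|D|\le1+|t-q|/h,\qquad|\partial_tA|\le1.$$

Let $V=\operatorname{av}_iA(X_i,T)\theta_i/\sigma_i$ and $W=\operatorname{av}_i\partial_tA(X_i,T)\theta_i/\sigma_i$. Then
$$\nabla V=\operatorname{av}_iD(X_i,T)\theta_i\theta_i^\top+W(\nabla T)^\top,\qquad U=\langle g,V\rangle-\delta V-\langle W,\nabla T\rangle.$$
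Expanding the squares and using $|\nabla T|\le B$ gives
$$|V|^2+|W|^2+\|\nabla V\|_F^2\lesssim(R/h)^2\operatorname{av}_{i,j}|\rho_{ij}|I_iI_j.$$
By Lemma S2 and (S1), the right side has mean $O(h^3)$. Also $|\langle g,V\rangle|\lesssim R(1+R)\operatorname{av}_iI_i$, which has second moment $O(h^4)$. Now (S3) gives $\mathbb EU^2\lesssim h^3$.

*Step 3: the mean of $U$.* Let $\lambda_i$ be the smallest number of the form $2^z$, $z\in\mathbb Z$, that is at least $16(u_i+h^2)$. Put $d_i=\lceil n\lambda_i\rceil$. By (S1),
$$\operatorname{av}_i\lambda_i\le64h^2,\qquad d_i\le2n\lambda_i,\qquad nh^2\le d_i\le65nh.$$
Let $P_\lambda$ project on the eigenspaces of $S$ with eigenvalues at most $\lambda$. Put $\eta_i=P_{\lambda_i}\theta_i$ and $\gamma_{ij}=\langle\eta_i,\theta_j\rangle$. Then $|\theta_i-\eta_i|^2\le u_i/\lambda_i\le1/16$, so $|\rho_{ij}|>1/2$ implies $|\gamma_{ij}|>1/4$. Moreover,
$$\operatorname{av}_j\gamma_{ij}^2\le u_i,\qquad\operatorname{av}_i\frac{\gamma_{ij}^2}{\lambda_i}\le\sum_{\lambda\in2^{\mathbb Z}}\frac{\theta_j^\top P_\lambda SP_\lambda\theta_j}\lambda\le2.\tag{S6}$$
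The middle inequality groups the indices by $\lambda_i$. The last holds because each eigenvalue $\nu$ satisfies $\sum_{\lambda\in2^{\mathbb Z},\,\lambda\ge\nu}\nu/\lambda\le2$.

Write $T_l=X_{(k+l)}$. For $0\le l<d_i$,
$$D(X_i,T)\le D(X_i,T_l)+\frac{T_l-T}h\mathbf 1\{q<X_i\le q+h\}.$$
The reverse inequality holds for $-d_i<l\le0$. Averaging over each range and applying Lemma S4(c) gives
$$|\mathbb ED(X_i,T)|\lesssim\lambda_i+\frac1{d_i}\sum_{|l|<d_i}|\mathbb ED(X_i,T_l)|.\tag{S7}$$

Integration by parts in the direction $\eta_i$ yields
$$\sigma_i|\eta_i|^2\,\mathbb ED(X_i,T_l)=\mathbb E\{\langle\eta_i,g\rangle A(X_i,T_l)\}-\mathbb E\{\partial_tA(X_i,T_l)\langle\eta_i,\nabla T_l\rangle\}.$$
The first term on the right is $O(h^2)$ by Lemma S2. On the event $T_l=X_j$ we have $\langle\eta_i,\nabla T_l\rangle=\sigma_j\gamma_{ij}$ almost surely. For fixed $j$, these events are disjoint in $l$ and lie in $\mathcal R_j$, taken with $d=d_i$. Hence (S7) and Lemma S4(a),(b) give
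$$\begin{aligned}|\mathbb ED(X_i,T)|&\lesssim\lambda_i+\frac1{d_i}\sum_j|\gamma_{ij}|\,\mathbb P(\mathcal R_j,\ |X_i-q|\le h+|X_j-q|)\\&\lesssim\lambda_i+\operatorname{av}_j|\gamma_{ij}|(h+|\gamma_{ij}|)\Big(1+\frac{u_j}{\lambda_i}\Big).\end{aligned}$$
Average over $i$ and use $2h|\gamma_{ij}|\le h^2+\gamma_{ij}^2$. By (S6) and $\lambda_i\ge h^2$,
$$|\mathbb EU|\lesssim h^2+\operatorname{av}_{i,j}\gamma_{ij}^2+\operatorname{av}_j\Big(u_j\operatorname{av}_i\frac{h^2+\gamma_{ij}^2}{\lambda_i}\Big)\lesssim h^2.$$

*Step 4: the weighted second moment of $Y$.* Let $\mathcal A=\{i:u_i\le h^{3/2}\}$. Split the centred sum $Y$ as $Y_1+Y_2$, over $\mathcal A$ and its complement. The complement has at most $nh^{1/2}$ elements, so
$$|Y_2|\lesssim h^{1/2}+\frac1{nh}\sum_{i\notin\mathcal A}I_i.$$
Lemma S2 gives
$$\mathbb E(RY_2^2)\lesssim h^2+\frac1{n^2}\sum_{i,j\notin\mathcal A}(h+\rho_{ij}^2)\lesssim h^2.$$

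Next, $Y_1=\delta V_1$, where
$$V_1=\frac1n\sum_{i\in\mathcal A}\psi_i(\langle\theta_i,g\rangle)\theta_i,\qquad\psi_i=\frac{f_{q/\sigma_i}-f_{(q+h)/\sigma_i}}h.$$
The formula for $f_z$ shows that
$$\phi(x)|\psi_i(x)|=h^{-1}\big|\operatorname{Cov}(\mathbf 1\{X_i\le\sigma_ix\},\mathbf 1\{q<X_i\le q+h\})\big|\lesssim\Phi(-|x|).$$
Thus $(1+|x|)|\psi_i(x)|\lesssim1$, and the Stein equation gives $|\psi_i'(\langle\theta_i,g\rangle)|\lesssim1+I_i/h$. By (S2),
$$|V_1|^2\lesssim h,\qquad\|\nabla V_1\|_F^2\lesssim h^2+\frac1{nh^2}\sum_{i\in\mathcal A}u_iI_i.$$
Since $u_iu_j\le h^3$ on $\mathcal A$, Lemma S2 gives
$$\mathbb E\Big(\frac1n\sum_{i\in\mathcal A}u_iI_i\Big)^2\lesssim\frac1{n^2}\sum_{i,j\in\mathcal A}u_iu_j(h^2+h\rho_{ij}^2)\le2h^6.$$
So $\|Y_1\|_4^2\lesssim h$ by (S3), and $\mathbb E(RY_1^2)\le\|R\|_2\|Y_1\|_4^2\lesssim h^2$.

*Step 5: the covariance of $Z$ and $Y$.* Uniformly for $x\in[q,q+h]$,
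$$\mathbb P(X_i\le q\mid X_j=x)-\Phi(q/\sigma_i)=-\rho_{ij}\frac x{\sigma_j}\phi(q/\sigma_i)+O(\rho_{ij}^2).$$
This is Taylor's formula if $|\rho_{ij}|\le1/2$, and is trivial otherwise. Integrate against the density of $X_j$ over $[q,q+h]$, divide by $h$, and average over $i$ and $j$. This gives
$$\mathbb E(ZY)=-\big\langle\operatorname{av}_i\Psi_1(\sigma_i)\theta_i,\ \operatorname{av}_j\Psi_2(\sigma_j)\theta_j\big\rangle+O(h^2),$$
where $\Psi_1(\sigma)=\phi(q/\sigma)$ and $\Psi_2(\sigma)=h^{-1}\int_q^{q+h}x\sigma^{-2}\phi(x/\sigma)\,dx$. Both functions and their derivatives are bounded on $[1/B,B]$. By (5), the inner product is $O(h^2)$. ∎

## S5 From quantile bias to coverage

We may assume that $v$ is below a small constant, since (1), (2) and (4) are trivial otherwise. In particular, $j_\alpha\le m$.

Write $e_i=\kappa_i\langle\omega_i,g\rangle$ with unit vectors $\omega_i$, and put $S_0=m^{-1}\sum_{i=1}^m\omega_i\omega_i^\top$. Then $v=\|S_0\|_F^2$ and $u=\omega_0^\top S_0\omega_0\le\sqrt v$.

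Decompose $\omega_i=\rho_i\omega_0+(1-\rho_i^2)^{1/2}\theta_i$. The unit vectors $\theta_i$ are linearly independent and orthogonal to $\omega_0$. With $P=I-\omega_0\omega_0^\top$, we have $\theta_i\theta_i^\top=P\omega_i\omega_i^\top P+\rho_i^2\theta_i\theta_i^\top$. Therefore
$$\Big\|\frac1m\sum_{i=1}^m\theta_i\theta_i^\top\Big\|_F\le\sqrt v+u\le2\sqrt v.\tag{S8}$$

Put $\beta_i=\rho_i\kappa_i/\kappa_0$, $\tau_i=\kappa_i(1-\rho_i^2)^{1/2}$ and
$$M(t)=\sum_{i=1}^m\mathbf 1\{|\beta_it+\tau_i\langle\theta_i,g\rangle|\le t\},\qquad t>0.$$
The process $M$ is independent of $e_0$. By the symmetry $g\mapsto-g$ and the absence of ties, $p=\mathbb P\{M(|e_0|)<j_\alpha\}$.

Fix $\rho_*\in(0,1/K)$, and call $i$ *regular* if $|\rho_i|\le\rho_*$. At most $mu/\rho_*^2$ indices are irregular. For regular $i$, the summand of $M(t)$ equals
$$\mathbf 1\{\sigma_{i+}\langle\theta_i,g\rangle\le t\}+\mathbf 1\{-\sigma_{i-}\langle\theta_i,g\rangle\le t\}-1,\qquad\sigma_{i\pm}=\frac{\tau_i}{1\mp\beta_i}.\tag{S9}$$

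**Lemma S5 (Coverage for a modified count).** *Fix $\sigma_*>0$. Form $\widetilde M$ from $M$ by replacing each irregular summand by $0$, by $1$, or by $\mathbf 1\{\pm\sigma_*\langle\theta_i,g\rangle\le t\}$ with a fixed sign. Put $\mu(t)=\mathbb E\widetilde M(t)/m$. Then*
$$\mathbb P\{\widetilde M(|e_0|)<j_\alpha\}=G(q^\star/\kappa_0)+\chi\{1-\alpha-\mu(q^\star)\}+O(v),$$
*with a constant depending only on $\alpha$, $K$, $\rho_*$ and $\sigma_*$.*

*Proof.* By (S9), $\widetilde M(t)=\#\{l\le n:X_l\le t\}-n_0$, where $n=2m+O(mu)$ and $n_0=m+O(mu)$. The $X_l$ are almost surely distinct Gaussian variables, with scales bounded above and away from zero. Put $k=j_\alpha+n_0$, so that $k/n=1-\alpha/2+O(\sqrt v)$.

We check (5) with $h=C\sqrt v$. The first condition follows from (S8). For the second, $|\sigma_{i+}-\sigma_{i-}|\le C|\rho_i|$, so (S2) and (S8) give
$$\Big|\frac1n\sum_{i\text{ regular}}\{\Psi(\sigma_{i+})-\Psi(\sigma_{i-})\}\theta_i\Big|^2\le C\sqrt v\,u\le Cv.$$
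The irregular indices add a vector of norm $O(u)=O(\sqrt v)$. Proposition 1 now gives
$$\mathbb EX_{(k)}=q+O(v),\qquad\mathbb E(X_{(k)}-q)^2=O(v),$$
where $\mu(q)=j_\alpha/m=1-\alpha+O(v)$.

The mean of (S9) is a smooth even function of $\rho_i$, equal to $G(t/\kappa_i)$ at zero. Hence $\mu-\overline F_m$ and its derivative are $O(u)$ near $q^\star\in[\xi,K\xi]$. There $\overline F_m'$ is bounded below and $\mu''$ is bounded. Since $u^2\le v$, Taylor's formula gives
$$q-q^\star=\frac{1-\alpha-\mu(q^\star)}{\overline F_m'(q^\star)}+O(v)=O(\sqrt v).$$

The required probability is $\mathbb P(|e_0|<X_{(k)})=\mathbb E\,G\{(X_{(k)})_+/\kappa_0\}$. The function $x\mapsto G(x_+/\kappa_0)$ differs from its tangent at $q^\star$ by at most $C(x-q^\star)^2$. Taking expectations proves the lemma. ∎

*Proof of Theorem 1.* Take $\rho_*=1/(2K)$. Replacing all irregular summands by $0$ gives an upper bound for $p$, and replacing them by $1$ gives a lower bound. In both cases
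$$1-\alpha-\mu(q^\star)=\frac1m\sum_{i=1}^m\Delta_i+O(w).$$
Since $\chi$ is bounded and $q^\star/\kappa_0=\xi/\kappa_{\rm rel}$, Lemma S5 proves (1).

The evenness used above gives $|\Delta_i|\le C\rho_i^2$ for regular $i$, and this bound is trivial for irregular $i$. Together with $w\le4K^2u$ and $u\le\sqrt v\le1$, it proves (2). ∎

## S6 Sharpness and the one-sigma threshold

Here all scales equal one and $K=1$.

**Lemma S6 (Sign of $\Delta$).** *If $\xi\ge1$, then $\Delta(\rho)>0$ for $0<|\rho|<1$. If $\xi<1$, then $\Delta(\rho)<0$ for all sufficiently small $\rho\ne0$.*

*Proof.* The function $\Delta$ is even and vanishes at zero. With $\rho=\tanh x$ and $x>0$,
$$\frac{d\Delta}{dx}=\xi e^{-x}\phi(\xi e^{-x})-\xi e^x\phi(\xi e^x).$$
The logarithm of the ratio of these two terms is $\xi^2\sinh(2x)-2x$. This is positive for all $x>0$ when $\xi\ge1$, and negative for small $x>0$ when $\xi<1$. ∎

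Fix $\varrho=\varrho(\alpha)\in(0,1/2]$ such that $\Delta(\varrho)>0$ if $\xi\ge1$, and $\Delta(\varrho)<0$ if $\xi<1$.

*Proof of Theorem 2.* The upper bound is (2). For the lower bound, use the design of Section 3.2 with $1\le d\le m/2$. Wherever the target is placed, $w=0$ and $v\le1/m+a^2/4$. The first line of (3) therefore follows from (1).

Now let each of the $m+1$ errors serve as the target in turn. A target is covered exactly when its absolute value is among the $j_\alpha$ smallest. Taking expectations of the number covered gives
$$d\,p_{\rm in}+(m+1-d)\,p_{\rm out}=j_\alpha.$$
Equivalently,
$$p_{\rm out}-\frac{j_\alpha}{m+1}=-\frac d{m+1-d}\Big(p_{\rm in}-\frac{j_\alpha}{m+1}\Big),$$
which proves the second line of (3).

Take $d=\lfloor m\sqrt{\bar v}\rfloor$ with the target outside the cluster. Then $u=0$, $v\le\bar v$ and
$$p-(1-\alpha)=-\bar v\Delta(\varrho)+O(\bar v^{3/2}+1/m).\tag{S10}$$
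For suitable $c$ and $C$ in the theorem, the remainder is at most $\bar v|\Delta(\varrho)|/2$. This settles the case $\bar u\le C'\bar v$, for any fixed $C'\ge1$.

If $\bar u>C'\bar v$, take $d=\lfloor m\bar u\rfloor$ with the target inside the cluster. Then $u\le\bar u$, $v\le\bar v$ and
$$p-(1-\alpha)=\bar u\Delta(\varrho)+O(\bar v).\tag{S11}$$
For $C'$ large, the remainder is at most $\bar u|\Delta(\varrho)|/2$. ∎

*Proof of Theorem 3.* Suppose $\xi\ge1$. Since $1-\alpha>1/2$, we can choose $\sigma_*>1$ with $\Phi(\xi/\sigma_*)\le1-\alpha$. Define $\rho_*$ by $(1+\rho_*)/(1-\rho_*)=\sigma_*^2$.

For irregular $i$, keep only one of the two inequalities defining its summand in $M(t)$. For $t>0$, that summand is at most
$$\mathbf 1\Big\{\operatorname{sgn}(\rho_i)\sqrt{\tfrac{1+|\rho_i|}{1-|\rho_i|}}\,\langle\theta_i,g\rangle\le t\Big\}\le\mathbf 1\{\operatorname{sgn}(\rho_i)\sigma_*\langle\theta_i,g\rangle\le t\}.$$
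Use the last indicator as its replacement, so that $\widetilde M\ge M$.

At $t=\xi$, each replaced summand has mean $\Phi(\xi/\sigma_*)\le1-\alpha$. Each regular summand has mean $1-\alpha-\Delta(\rho_i)\le1-\alpha$, by Lemma S6. Thus $\mu(\xi)\le1-\alpha$, and Lemma S5 gives
$$p\ge\mathbb P\{\widetilde M(|e_0|)<j_\alpha\}\ge1-\alpha-Cv.$$
This is (4). Since $\Delta(\varrho)>0$, (S10) shows that undercoverage of order $\bar v$ occurs.

Suppose instead that $\xi<1$. Then (2) bounds undercoverage by $C\sqrt{\bar v}$. Since $\Delta(\varrho)<0$, (S11) with $\bar u=\sqrt{\bar v}$ shows that this order is attained. ∎
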